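\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Lo}{\Lambda^{\circ}}

\begin{document}

\title{Tightest Data-dependent Evaluations\\ for Budgeted Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-dependent upper bounds certify the quality of a solution on an individual instance of submodular maximization. For a knapsack constraint, Zhang, Tang and Tang recently derived such a bound from a linear program over a collection of base sets. In this paper, we determine the tightest bound that follows from the function values read by their program when the base sets are nested and feasible, as those of a greedy run are. We prove that there is a largest monotone submodular function with these values and give a formula for it. This yields a linear program of the same size that is never worse than theirs and can be better by a factor approaching $e/(e-1)$. It also yields a deterministic polynomial-time approximation scheme for the tightest bound. Unless $\mathrm{P}=\mathrm{NP}$, the scheme can neither be made fully polynomial nor be extended to arbitrary base sets.
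\end{abstract}

\section{Introduction}

Choosing sensors, features or seed users under a budget leads to the problem of Monotone Submodular Maximization with a Knapsack constraint (MSMK).

The worst case of this problem is well understood. Nemhauser et al.~\cite{NWF} proved that the greedy algorithm has approximation factor $1-1/e$ for unit costs. Sviridenko~\cite{Svi} reached the same factor for general costs by partial enumeration. Wolsey~\cite{Wol} analyzed a faster method that compares the greedy solution with a single element. The factor of its usual version, MGreedy, was narrowed down in~\cite{Tang,FNS,KSS}, and Baliga et al.~\cite{BXB} recently determined it exactly (about $0.42944$). The Greedy+Max algorithm of Yaroslavtsev et al.~\cite{YZA} attains $1/2$.

To show that a solution is better than these factors promise, one needs an upper bound on the optimum of the instance at hand. Leskovec et al.~\cite{Les} and Tang et al.~\cite{Tang} obtained such \emph{data-dependent bounds} from marginal gains with respect to a \emph{base set}. Balkanski et al.~\cite{BQS} and Chakrabarty and Cote~\cite{CC} gave refined bounds for unit costs. Zhang et al.~\cite{ZTT} introduced a removing strategy and a slicing strategy for general costs, and combined them over many base sets into a unified bound $\Lambda^{3*}$. They proved that their bounds are valid and at least as tight as that of~\cite{Tang}. This leaves open how much more the same function values imply.

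That question concerns the submodular extensions of a partial function. Their existence was studied by Seshadhri and Vondr\'ak~\cite{SV} and by Bhaskar and Kumar~\cite{BK}. The largest value that an extension can take appears as the upper game of an incomplete cooperative game~\cite{CBHH}, and is related to the polymatroid bound in database theory~\cite{IMNP}. To our knowledge, the cases solved in these works do not include the data considered here.

In this paper, we answer the question for nested base sets. Let $\Lo$ be the smallest valid bound that can be deduced from the values read by $\Lambda^{3*}$. Our contributions are the following.
\begin{itemize}
\item We introduce a \emph{staircase strategy}, which contains removing and slicing as special cases. For nested base sets, it produces the largest monotone submodular function consistent with the data, and so characterizes $\Lo$ exactly (Theorem~\ref{thm:envelope}).
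\item For arbitrary base sets, we turn the strategy into a linear program whose optimum $\Lambda^{4*}$ is a valid bound with $\Lambda^{4*}\le\Lambda^{3*}$ (Theorem~\ref{thm:lp}). There are instances on which it certifies a ratio of $1-o(1)$ for the greedy solution, while $\Lambda^{3*}$ certifies only $1-1/e+o(1)$ (Theorem~\ref{thm:gap}).
\item For nested feasible base sets and any fixed $\epsilon>0$, we compute in polynomial time, without further queries, a bound $\Lambda^{\epsilon}$ with
\[
f(OPT)\le\Lo\le\Lambda^{\epsilon}\le\min\{\Lambda^{3*},\,(1+\epsilon)\Lo\}
\]
(Theorem~\ref{thm:ptas}). Both the loss of $\epsilon$ and a restriction on the base sets are necessary unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{itemize}

Section~\ref{sec:pre} defines the problem and the bounds $\Lambda^{3*}$ and $\Lo$. Section~\ref{sec:des} constructs and analyzes the new bounds. Section~\ref{sec:cmp} compares them with the existing ones, and Section~\ref{sec:con} concludes. The longer proofs are given in full in the appendices.

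\section{Preliminaries}\label{sec:pre}

Let $V=\{1,\dots,n\}$, $V_j=\{1,\dots,j\}$ and $V_0=\emptyset$. A function $f\colon2^V\to\mathbb{R}_{\ge0}$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$, and \emph{monotone} if $f(A)\le f(B)$ whenever $A\subseteq B$. We write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(j)=f_S(\{j\})$. For a weight function $w$ on $V$, we write $w(T)=\sum_{j\in T}w(j)$. Sets are identified with their indicator vectors.

An MSMK instance consists of a non-negative monotone submodular function $f$, a budget $b$ and costs $0\le c(j)\le b$. A set $T$ is \emph{feasible} if $c(T)\le b$, and $OPT$ denotes a feasible set of maximum value. Let $\mathcal{P}=\{\x\in[0,1]^n:\sum_jc(j)x_j\le b\}$.

Given distinct base sets $S_1,\dots,S_m$, the bound $\Lambda^{3*}$ of~\cite{ZTT} is the maximum of $z$ subject to $\x\in\mathcal{P}$ and, for all $i$ and $j$,
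\[
z\le f(S_i)+\sum_{k\in V}v^i_k-\sum_{k\in S_i}f_{V\setminus\{k\}}(k)(1-x_k),\qquad
v^i_j\le f_{S_i}(j)x_j,\qquad \sum_{k\le j}v^i_k\le f_{S_i}(V_j).
\]
For fixed $\x$, the last two constraints give $\sum_kv^i_k\le\min_{0\le j\le n}\big(f_{S_i}(V_j)+\sum_{k>j}f_{S_i}(k)x_k\big)$. Equality holds if $v^i_1,v^i_2,\dots$ are made as large as possible in turn. Hence,
\begin{align}
\Lambda^{3*}&=\max_{\x\in\mathcal{P}}\ \min_{1\le i\le m,\ 0\le j\le n}L_{ij}(\x),\quad\text{where}\label{eq:old}\\
L_{ij}(\x)&=f(S_i\cup V_j)+\sum_{k>j}f_{S_i}(k)x_k-\sum_{k\in S_i}f_{V\setminus\{k\}}(k)(1-x_k).\nonumber
\end{align}
The inequalities $f(T)\le L_{i0}(T)$ go back to~\cite{NWF}. The other unified bounds of~\cite{ZTT} keep only $j=0$, omit the last sum, or both, so they are at least $\Lambda^{3*}$. Their enumerated bound $\Lambda^{3+}$ solves \eqref{eq:old} for each base set alone, with an ordering of $V$ that depends on the base set, and takes the smallest result.

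Fix a set $C\subseteq V$ that contains all base sets, and let
\[
\mathcal{D}=\{S_i\cup\{j\}: i\le m,\ j\in V\}\ \cup\ \{S_i\cup V_j: i\le m,\ 0\le j\le n\}\ \cup\ \{V\setminus\{j\}:j\in C\}.
\]
For $C=S_1\cup\dots\cup S_m$, these are exactly the sets whose values enter $\Lambda^{3*}$. Our results hold for every choice of $C$.

\begin{definition}
A function $g\colon2^V\to\mathbb{R}_{\ge0}$ is \emph{consistent} if it is monotone, submodular and equal to $f$ on $\mathcal{D}$. The \emph{tightest bound} is
\[
\Lo=\sup\{g(T): g\text{ is consistent and }c(T)\le b\}.
\]
\end{definition}

Since $f$ is consistent, $f(OPT)\le\Lo$. A method that reads only the values on $\mathcal{D}$ cannot tell consistent functions apart. If it returns a valid upper bound on every instance, then it returns at least $\Lo$, whatever its running time.

\section{Design and analysis of upper bounds}\label{sec:des}

Unless stated otherwise, the base sets are \emph{nested}: $S_1\subset\dots\subset S_m$. Thus $m\le n+1$. We put $S_{m+1}=V$.

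\subsection{Staircase strategy}

The inequality $f(T)\le f(S)+\sum_{k\in T}f_S(k)$ charges $T$ for the whole value of $S$. Suppose that $T\subseteq V_j$. The overlap $f(T)-f_S(T)$ of $T$ with $S$ can only grow with $T$, so
\[
f(T)\le\big(f(V_j)-f_S(V_j)\big)+\sum_{k\in T}f_S(k).
\]
The first term can be far smaller than $f(S)$. Our strategy applies this observation between every two consecutive base sets, with a different prefix each time.

We first split off a modular part of $f$, as in Cunningham's decomposition~\cite{Cun}. This step takes the place of the removing strategy. Let $\ell(j)=f_{V\setminus\{j\}}(j)$ for $j\in C$ and $\ell(j)=0$ otherwise, and let $h=f-\ell$. Then $h$ is submodular. It is monotone because $f_S(j)\ge\ell(j)$ for $j\notin S$, and it is non-negative because $h(\emptyset)=f(\emptyset)$. For $1\le i\le m$, define the $i$-th \emph{layer} by
\[
I_i(X)=h_{S_i}(X)-h_{S_{i+1}}(X),
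\]
and write $I_i(j)=I_i(\{j\})$. We have $I_i(\emptyset)=0$, and adding $j$ to $X$ increases $I_i(X)$ by $h_{S_i\cup X}(j)-h_{S_{i+1}\cup X}(j)\ge0$. So each layer is non-negative and monotone. The layers telescope:
\begin{equation}\label{eq:tele}
\sum_{k=i}^mI_k(X)=h_{S_i}(X),\qquad \sum_{k=1}^{i-1}I_k(V)=h(S_i)-h(S_1).
\end{equation}

\begin{definition}\label{def:stair}
A \emph{staircase} is a sequence $t$ of integers $n\ge t_1\ge\dots\ge t_m\ge0$. For $\x\in[0,1]^n$, let
\[
\Psi_t(\x)=\sum_{i=1}^m\Big(I_i(V_{t_i})+\sum_{j>t_i}I_i(j)x_j\Big),\qquad
\hat f(\x)=h(S_1)+\sum_{j\in V}\ell(j)x_j+\min_t\Psi_t(\x),
\]
where the minimum is over all staircases.
\end{definition}

The function $\hat f$ depends only on the values of $f$ on $\mathcal{D}$. Although there can be exponentially many staircases, it can be evaluated in $O(mn)$ time. Let
\[
H_\x(i,j)=\min_{j\ge t_i\ge\dots\ge t_m\ge0}\ \sum_{k=i}^m\Big(I_k(V_{t_k})+\sum_{t_k<v\le j}I_k(v)x_v\Big).
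\]
Then $H_\x(1,n)=\min_t\Psi_t(\x)$ and $H_\x(i,0)=H_\x(m+1,j)=0$. For $i\le m$ and $j\ge1$, separating the cases $t_i<j$ and $t_i=j$ and using \eqref{eq:tele} gives
\begin{equation}\label{eq:rec}
H_\x(i,j)=\min\big\{H_\x(i,j-1)+h_{S_i}(j)x_j,\ \ H_\x(i+1,j)+I_i(V_j)\big\}.
\end{equation}

First, we show that $\hat f$ is an upper bound on $f$.

\begin{lemma}\label{lem:valid}
For every $T\subseteq V$, we have $h_{S_1}(T)\le H_T(1,n)$ and $f(T)\le\hat f(T)$.
\end{lemma}
\begin{proof}
Let $\x$ be the indicator vector of $T$. We prove $h_{S_i}(T\cap V_j)\le H_\x(i,j)$ by induction on $j-i$. Both sides are zero if $j=0$ or $i=m+1$. Otherwise, the submodularity of $h$ and the monotonicity of $I_i$ give
\begin{align*}
h_{S_i}(T\cap V_j)&\le h_{S_i}(T\cap V_{j-1})+h_{S_i}(j)x_j,\\
h_{S_i}(T\cap V_j)&=h_{S_{i+1}}(T\cap V_j)+I_i(T\cap V_j)\le h_{S_{i+1}}(T\cap V_j)+I_i(V_j),
\end{align*}
and \eqref{eq:rec} completes the induction. Finally, $f(T)=\ell(T)+h(T)\le\ell(T)+h(S_1)+h_{S_1}(T)\le\hat f(T)$.
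\end{proof}

Next, we show that a few special staircases already cover all the inequalities in $\Lambda^{3*}$.

\begin{lemma}\label{lem:special}
For all $1\le i\le m$, $0\le j\le n$ and $\x\in[0,1]^n$,
\begin{equation}\label{eq:special}
\hat f(\x)\le f(S_i\cup V_j)+\sum_{k>j}f_{S_i}(k)x_k-\sum_{k\in S_i\cup V_j}\ell(k)(1-x_k)\le L_{ij}(\x).
\end{equation}
\end{lemma}
\begin{proof}
Take $t_1=\dots=t_{i-1}=n$ and $t_i=\dots=t_m=j$. By \eqref{eq:tele},
\[
\hat f(\x)\le h(S_i\cup V_j)+\sum_{k\in V}\ell(k)x_k+\sum_{k>j}h_{S_i}(k)x_k.
\]
We have $h_{S_i}(k)=f_{S_i}(k)-\ell(k)$ for $k\notin S_i$, and $h_{S_i}(k)=f_{S_i}(k)=0$ for $k\in S_i$. So the right-hand side equals the middle term of \eqref{eq:special}. The second inequality holds because $\ell\ge0$ and $S_i\subseteq C$.
\end{proof}

We can now prove that the data imply no better upper bound on the value of any set.

\begin{theorem}\label{thm:envelope}
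For nested base sets, $\hat f$ is consistent, and $g(T)\le\hat f(T)$ for every consistent $g$ and every $T\subseteq V$. In particular,
\[
\Lo=\max_{T\subseteq V,\ c(T)\le b}\hat f(T).
\]
\end{theorem}
\begin{proof}
If $g$ is consistent, then $\hat g=\hat f$, so Lemma~\ref{lem:valid} applied to $g$ gives $g\le\hat f$. It remains to show that $\hat f$ is consistent.

All constants and coefficients in Definition~\ref{def:stair} are non-negative, so $\hat f$ is non-negative and monotone.

For submodularity we use the standard argument for minimization over a lattice~\cite{Top}. Let $t$ and $t'$ be optimal staircases for $A$ and $B$. Their coordinatewise maximum $t\vee t'$ and minimum $t\wedge t'$ are staircases, so it suffices to show that
\[
\Psi_{t\vee t'}(A\cup B)+\Psi_{t\wedge t'}(A\cap B)\le\Psi_t(A)+\Psi_{t'}(B).
\]
We compare the two sides in each layer $i$. By symmetry, assume $t_i\le t'_i$. The terms $I_i(V_{t_i})$ and $I_i(V_{t'_i})$ occur once on each side. For $j>t'_i$, the term $I_i(j)$ occurs equally often on both sides. For $t_i<j\le t'_i$, it occurs on the left if $j\in A\cap B$ and on the right if $j\in A$. Since $I_i(j)\ge0$, the inequality follows.

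Finally, consider the middle term of \eqref{eq:special} at a set $T\in\mathcal{D}$. For $T=S_i\cup V_j$, it equals $f(T)$. The same holds for $T=S_i\cup\{v\}$ with $j=0$, and for $T=V\setminus\{v\}$, $v\in C$, with $j=n$. Together with Lemma~\ref{lem:valid}, this gives $\hat f=f$ on $\mathcal{D}$.
\end{proof}

The function $\hat f$ does not depend on the constraint. So for any family of feasible sets, including the matroids and $p$-systems proposed as future work in~\cite{ZTT}, the tightest bound is the maximum of $\hat f$ over that family.

\subsubsection{$\Lambda^{4*}$ as a linear program}

The recurrence \eqref{eq:rec} leads to the following linear program, in which $y_{i,0}=y_{m+1,j}=0$:
\begin{align}
\max\quad&z\label{lp:new}\\
\text{subject to}\quad&z\le h(S_1)+\sum_{j\in V}\ell(j)x_j+y_{1,n},\nonumber\\
&\forall i\le m\text{ and }j\in V,\quad y_{i,j}\le y_{i,j-1}+h_{S_i}(j)x_j,\nonumber\\
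&\forall i\le m\text{ and }j\in V,\quad y_{i,j}\le y_{i+1,j}+I_i(V_j),\nonumber\\
&\x\in\mathcal{P}.\nonumber
\end{align}
If the base sets are not nested, we partition them into chains in any way. Each chain gets its own variables $y$ and its own copy of the first three constraints, while $z$ and $\x$ are shared. We denote the optimum by $\Lambda^{4*}$. The program has $O(mn)$ variables and constraints, as does the program for $\Lambda^{3*}$.

\begin{theorem}\label{thm:lp}
For arbitrary base sets, $f(OPT)\le\Lo\le\Lambda^{4*}\le\Lambda^{3*}$.
\end{theorem}
\begin{proof}
Fix $\x$ and a chain. By \eqref{eq:rec}, the choice $y=H_\x$ is feasible, and by induction every feasible $y$ satisfies $y\le H_\x$. So the largest feasible $z$ is the minimum of $\hat f(\x)$ over the chains. At the indicator vector of a feasible set $T$, this is at least $g(T)$ for every consistent $g$, by Lemma~\ref{lem:valid} applied to $g$. At any $\x$, it is at most $\min_{i,j}L_{ij}(\x)$ by Lemma~\ref{lem:special}. The claim follows from \eqref{eq:old}.
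\end{proof}

Applied to each base set alone with its own ordering, Theorem~\ref{thm:lp} likewise gives a bound of at most $\Lambda^{3+}$.

\subsection{Approximating the tightest bound}\label{sec:ptas}

Program \eqref{lp:new} relaxes integrality, so $\Lambda^{4*}$ may exceed $\Lo$. By Theorem~\ref{thm:envelope}, computing $\Lo$ is itself an MSMK problem, on which general algorithms guarantee only a factor of $1-1/e$. We do better by expressing $\hat f$ through matchings between points in a grid.

Assume that $c(S_m)\le b$. Fix $0<\epsilon\le1/2$, and let
\[
q=7+\lceil7/\epsilon\rceil,\qquad W=\max\Big\{f(S_m),\ \max_{j\in V}\hat f(\{j\})\Big\},\qquad \eta=\frac{W}{q(m+1)n}.
\]
Since $S_m$ and all singletons are feasible, $W\le\Lo$. If $W=0$, then $\hat f$ vanishes by submodularity and $\Lo=0$. So assume $W>0$.

In the cell $(i,j)$ in row $i$ and column $j$ of an $m\times n$ grid, we place
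\[
\big\lfloor(I_i(V_j)-I_i(V_{j-1}))/\eta\big\rfloor\ \text{ blue points}\qquad\text{and}\qquad\big\lfloor I_i(j)/\eta\big\rfloor\ \text{ red points}.
\]
A blue point in $(i',j')$ is adjacent to a red point in $(i,j)$ if $i'\le i$ and $j'\le j$. Let $G_T$ be the bipartite graph on all blue points and the red points whose columns are in $T$. Let $\nu(T)$ be the size of its maximum matching, and let $w(j)=\lfloor\ell(j)/\eta\rfloor$.

There are only polynomially many points. By Lemma~\ref{lem:valid} and Definition~\ref{def:stair}, both $h_{S_1}(j)$ and $\ell(j)$ are at most $\hat f(\{j\})\le W$, and hence $h_{S_1}(V)\le nW$. By \eqref{eq:tele}, the number of points plus $w(V)$ is therefore at most $Q=3nW/\eta=O(qn^3)$. We call a blue point \emph{low} if its row is less than $m$. Again by \eqref{eq:tele}, the number $N$ of low points satisfies
\begin{equation}\label{eq:N}
\eta N\le h(S_m)-h(S_1)\le W.
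\end{equation}

\begin{lemma}\label{lem:match}
For every $T\subseteq V$, we have $0\le\hat f(T)-h(S_1)-\eta\big(w(T)+\nu(T)\big)\le W/q$.
\end{lemma}
\begin{proof}
For a staircase $t$, let $X_t$ consist of the blue points in cells $(i,j)$ with $j\le t_i$ and the red points of $G_T$ in cells with $j>t_i$. This is a vertex cover of $G_T$: if a red point in $(i,j)$ is not in $X_t$, any neighbor in $(i',j')$ has $j'\le j\le t_i\le t_{i'}$. Conversely, given a vertex cover, let $t_i$ be the largest column of a red point of $G_T$ that is outside the cover and has row at least $i$, or $0$ if there is none. Then $t$ is a staircase, and the cover contains $X_t$. By K\H{o}nig's theorem, $\nu(T)=\min_t|X_t|$.

Each cell contributes at most one rounded term to $|X_t|$, so $0\le\Psi_t(T)-\eta|X_t|\le mn\eta$. Also $0\le\ell(T)-\eta w(T)\le n\eta$. The total error is at most $(m+1)n\eta=W/q$.
\end{proof}

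We would like to maximize $w(T)+\nu(T)$ by dynamic programming over intervals of columns. The difficulty is that the edges leaving an interval may use too many different rows. The next lemma reduces their number to a logarithm. Given sets of rows $Y_1,\dots,Y_n$, we call an edge between a blue point in $(i',j')$ and a red point in $(i,j)$ \emph{routable} if some row $y\in[i',i]$ belongs to all of $Y_{j'},\dots,Y_j$. Such a row is a \emph{track} of the edge.

\begin{lemma}\label{lem:tracks}
One can compute in polynomial time sets $Y_1,\dots,Y_n$, each of size $O(q\log Q)$, such that every $G_T$ has a matching of at least $\nu(T)-4N/q$ routable edges.
\end{lemma}
\begin{proof}[Proof Sketch]
At each of logarithmically many scales, $Y_j$ contains $O(q)$ quantiles of the rows of the low points just to the left of column $j$. Every set of red points then loses at most $4N/q$ neighbors, and Hall's theorem applies. The full proof is in Appendix~\ref{app:tracks}.
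\end{proof}

\begin{lemma}\label{lem:dp}
Let $Z^*=\max_{c(T)\le b}\big(w(T)+\nu(T)\big)$. With $(qn)^{O(q)}$ arithmetic operations, one can compute a number $Z$ with $Z^*-(4N+2Z^*)/q\le Z\le Z^*$.
\end{lemma}
\begin{proof}[Proof Sketch]
We work on a balanced tree of intervals and round the edges leaving each interval into $O(q\log n)$ groups of equal size. By Lemma~\ref{lem:tracks}, there are only $2^{O(q\log Q)}$ ways to distribute these groups over the tracks. The full proof is in Appendix~\ref{app:dp}.
\end{proof}

We define
\[
\Lambda^{\epsilon}=\min\Big\{\Lambda^{4*},\ \frac{q}{q-7}\big(h(S_1)+\eta Z\big)\Big\}.
\]

\begin{theorem}\label{thm:ptas}
For nested feasible base sets and $0<\epsilon\le1/2$,
\[
f(OPT)\le\Lo\le\Lambda^{\epsilon}\le(1+\epsilon)\Lo\qquad\text{and}\qquad\Lambda^{\epsilon}\le\Lambda^{4*}\le\Lambda^{3*}.
\]
The bound $\Lambda^{\epsilon}$ is computed deterministically from the values of $f$ on $\mathcal{D}$, by solving \eqref{lp:new} and performing $(n/\epsilon)^{O(1/\epsilon)}$ further arithmetic operations.
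\end{theorem}
\begin{proof}
By Theorem~\ref{thm:envelope} and Lemma~\ref{lem:match}, $\Lo-W/q\le h(S_1)+\eta Z^*\le\Lo$. With \eqref{eq:N}, each of $W$, $\eta N$ and $\eta Z^*$ is thus at most $\Lo$. Lemma~\ref{lem:dp} gives
\[
\Lo\ge h(S_1)+\eta Z\ge\Lo-\frac{W+4\eta N+2\eta Z^*}{q}\ge\Big(1-\frac7q\Big)\Lo.
\]
Since $q/(q-7)\le1+\epsilon$, the claims follow from Theorem~\ref{thm:lp}.
\end{proof}

We remark that $\Lo$ also incorporates every worst-case analysis. Let the base sets be the greedy prefixes built by MGreedy or Greedy+Max, starting from $\emptyset$. All queries of the algorithm and its output $S$ then lie in $\mathcal{D}$, so it behaves identically on $f$ and $\hat f$. If its approximation factor is $\alpha$, it follows that $f(S)\ge\alpha\Lo\ge\alpha\Lambda^{\epsilon}/(1+\epsilon)$.

\subsection{Limits of further enhancement}

One might hope to compute $\Lo$ exactly, or to extend Theorem~\ref{thm:ptas} to all collections of base sets. The next theorem rules out both.

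\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, the following hold.
\begin{itemize}
\item[(i)] $\Lo$ cannot be approximated within $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$, even if the base sets are the prefixes of a run of the density greedy algorithm.
\item[(ii)] For some constant $\epsilon_0>0$, no polynomial-time algorithm approximates $\Lo$ within $1+\epsilon_0$ for arbitrary feasible base sets, even with unit costs.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
For (i), we encode Set Cover in a function with $\hat f=f$. For (ii), we use the fact that the values on pairs reveal the edges of a graph, and reduce from Independent Set. The full proof is in Appendix~\ref{app:hard}.
\end{proof}

\section{Comparison with existing bounds}\label{sec:cmp}

We measure the gain of the staircase strategy on an explicit family of maximum coverage instances. Let all costs be $1$, let $b=k$, and let the base sets be the greedy prefixes $\emptyset=S_1\subset\dots\subset S_{k+1}$. In this setting, \eqref{eq:old} with $j=0$ gives $\Lambda^{3*}\le f(S_i)+k\big(f(S_{i+1})-f(S_i)\big)$ for $i\le k$. The usual induction~\cite{NWF} then yields $f(S_{k+1})\ge(1-1/e)\Lambda^{3*}$. So no valid bound improves on $\Lambda^{3*}$ by more than a factor of $e/(e-1)$. The linear program \eqref{lp:new} attains this factor in the limit.

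\begin{theorem}\label{thm:gap}
For every $k\ge2$, there is a weighted coverage function with $f(S_{k+1})=1-(1-1/k)^k$ such that
\begin{itemize}
\item[(i)] $\Lambda^{3*}\ge1-1/k$ for every ordering of $V$, and $\Lambda^{3+}\ge1-1/k$;
\item[(ii)] $\Lambda^{4*}\le f(S_{k+1})+3/k$ when $V$ is sorted by non-increasing singleton value.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\rho=1-1/k$ and $\sigma=\rho^{k+1}/k$. Take pairwise disjoint intervals $A_1,\dots,A_k$ and $U_1,\dots,U_{4k}$ of lengths $|A_i|=\rho^{i-1}/k$ and $|U_a|=\sigma$. Choose subintervals $A'_i\subset A_i$ with $|A'_i|=(\rho/k)|A_i|$. The ground set has three kinds of elements. Element $s_i$ covers $A_i$. Element $o_a$ covers $U_a\cup A'_1\cup\dots\cup A'_k$. Finally, we cut all the $A_i$ and $U_a$ into pieces of length at most $\sigma$ and add one \emph{filler} covering each piece. Let $f(T)$ be the total length covered by $T$. Every point is covered at least twice, so $\ell=0$ and $h=f$.

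For $S=\{s_1,\dots,s_i\}$ with $0\le i\le k$, we have
\[
f(S)=1-\rho^i,\qquad f_S(o_a)=\frac{\rho}{k}(\rho^i-\rho^k)+\sigma=\frac{\rho^{i+1}}{k}.
\]
For $i<k$, the gain $f_S(s_{i+1})=\rho^i/k$ is thus the unique largest gain. So $S_{i+1}=\{s_1,\dots,s_i\}$.

(i) Fix any ordering, and let $T$ consist of the last $k$ of the elements $o_a$. If $V_j$ contains $r$ elements of $T$, it contains at least $4r$ elements $o_a$. Since $\rho^k\ge1/4$, we have $4\sigma\ge\rho/k$. Hence, for all $0\le i\le k$ and all $j$,
\[
L_{i+1,j}(T)\ge1-\rho^i+4r\sigma+(k-r)\frac{\rho^{i+1}}{k}\ge1-\rho^i+\rho^{i+1}\ge1-\frac1k.
\]
As this holds for every base set and every ordering, it bounds both $\Lambda^{3*}$ and $\Lambda^{3+}$.

(ii) The first $p=4k+2$ elements are $s_1$, $s_2$ and the $o_a$. For $i\le k$, the layer $I_i(X)$ is the length that $X$ covers in $A_i$, and $I_{k+1}(X)$ is the length that it covers in $\bigcup_aU_a$. Take the staircase $t_1=\dots=t_k=p$, $t_{k+1}=0$. The constant term of $\Psi_t$ is at most $|A_1|+|A_2|+\sum_i|A'_i|\le3/k$. The coefficient of $s_i$ is at most $|A_i|$, and every other coefficient is at most $\sigma<|A_k|$. So every $\x\in\mathcal{P}$ satisfies $\hat f(\x)\le\Psi_t(\x)\le3/k+\sum_i|A_i|=3/k+f(S_{k+1})$.
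\end{proof}

The vector used in (i) is integral. Thus the gap remains even if the program for $\Lambda^{3*}$ is solved with binary variables $x_j$.

\section{Conclusion}\label{sec:con}

We have shown that, for nested base sets, the staircase strategy gives the tightest upper bound deducible from the values read by the unified bound of Zhang et al. Its linear relaxation has the same size as their program, and for feasible base sets the exact bound can be approximated to any fixed accuracy in polynomial time. Our comparison is theoretical, and the approximation scheme is slow for small $\epsilon$. Natural next steps are to test $\Lambda^{4*}$ on real datasets and to find a scheme whose exponent does not depend on $\epsilon$.

\appendix

\section{Proof of Lemma~\ref{lem:tracks}}\label{app:tracks}

We group points more coarsely the farther away they are, in the spirit of well-separated pair decompositions~\cite{CK}.

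\medskip\noindent\textbf{Construction.}
Number the low points $1,\dots,N$ in non-decreasing order of column. Let $P(j)$ be the number of low points in columns at most $j$. For each integer $s\ge0$ with $2^s\le N$, cut $\{1,\dots,N\}$ into consecutive \emph{blocks of level $s$} of size $2^s$, the last one possibly shorter. For each block $F$, let $u=\lceil|F|/q\rceil$ and sort the points of $F$ by non-decreasing row. The rows of the points in positions $u,2u,\dots$ are the \emph{marks} of $F$. There are at most $q$ of them.

Let $Y_j$ consist of row $m$ and, for every level $s$, the marks of the blocks of level $s$ that meet $(P(j)-2^{s+1},P(j)]$. At most three blocks of each level qualify, so $|Y_j|=O(q\log Q)$.

\medskip\noindent\textbf{One red point.}
An edge whose blue end is in row $m$ has track $m$. Now fix a red point in $(i,j)$, and consider a low neighbor with number $p$ in cell $(i',j')$. Then $p\le P(j)$. Define $s$ by $2^s\le P(j)-p+1<2^{s+1}$, and let $F$ be the block of level $s$ containing $p$. For every column $a\in[j',j]$, we have $P(a)-2^{s+1}<p\le P(a)$, so all marks of $F$ lie in $Y_a$. Hence the edge is routable if $F$ has a mark in $[i',i]$.

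The points of $F$ with row at most $i$ form a prefix of its sorted order. Those up to the last marked position in this prefix have a mark between their own row and $i$. At most $u-1<2^s/q$ points of the prefix remain. The numbers $p$ that give the same $s$ lie in an interval of length $2^s$, and so in at most two blocks of level $s$. Therefore, for every integer $D\ge0$, the red point has at most
\begin{equation}\label{eq:loss}
\sum_{s\ge0:\ 2^s\le D}2\cdot\frac{2^s}{q}\le\frac{4D}{q}
\end{equation}
non-routable edges to low points with numbers in $(P(j)-D,P(j)]$.

\medskip\noindent\textbf{A set of red points.}
Let $X$ be a set of red points of $G_T$, and let $\Gamma(X)$ be its neighborhood. List the coordinatewise maximal cells occupied by $X$ as $(i_1,j_1),\dots,(i_r,j_r)$, with $j_1<\dots<j_r$ and $i_1>\dots>i_r$. Put $j_0=0$. A point of $\Gamma(X)$ with column in $(j_{k-1},j_k]$ is adjacent to a point of $X$ in some cell $(i_{k'},j_{k'})$ with $k'\ge k$. Its row is then at most $i_k$, so it is also adjacent to the points of $X$ in $(i_k,j_k)$.

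Apply \eqref{eq:loss} to one point of $X$ in $(i_k,j_k)$ with $D=P(j_k)-P(j_{k-1})$, and sum over $k$. This shows that deleting all non-routable edges decreases $|\Gamma(X)|$ by at most $4N/q$. By the deficiency form of Hall's theorem, the size of a maximum matching is the number of red points minus $\max_X(|X|-|\Gamma(X)|)$. So it also decreases by at most $4N/q$.\qed

\section{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

\noindent\textbf{States.}
Halve the interval of columns recursively. This gives a binary tree of intervals in which each column belongs to at most $d=\lceil\log_2n\rceil+1$ nodes. Let $K=qd$. A \emph{profile} over a set $Y$ of rows is a multiset obtained by choosing at most $K$ rows of $Y$, with repetition, and taking $u$ copies of each choice, for one integer $1\le u\le Q$. The number of profiles is at most $Q\binom{K+|Y|}{K}\le Q\,2^{K+|Y|}$.

A \emph{state} of a node $J=[a,a']$ is a triple $(B,R,z)$, where $B$ is a profile over $Y_{a'}$, $R$ is a profile over $Y_a$, and $z\in\{0,\dots,Q\}$. By Lemma~\ref{lem:tracks}, each node has $(qn)^{O(q)}$ states.

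For multisets $X$ and $X'$ of rows, we say that $X$ \emph{serves $X'$ from below} if the entries of $X'$ can be assigned distinct entries of $X$ that are no larger. Serving \emph{from above} is defined with ``no smaller''. Both relations are transitive. We apply them to sets of points through their rows.

A set $T\subseteq J$ \emph{realizes} $(B,R,z)$ if the subgraph of $G_T$ in the columns of $J$ has a matching $M$ such that $w(T)+|M|\ge z$, its unmatched blue points serve $B$ from below, and its unmatched red points serve $R$ from above.

Let $J$ have left child $J_1$ and right child $J_2$. Their states $(B_1,R_1,z_1)$ and $(B_2,R_2,z_2)$ \emph{yield} $(B,R,z)$ if one can form at least $z-z_1-z_2$ disjoint pairs of entries $y\in B_1$ and $y'\in R_2$ with $y\le y'$, such that
\begin{itemize}
\item the unpaired entries of $B_1$, together with $B_2$, serve $B$ from below;
\item the unpaired entries of $R_2$, together with $R_1$, serve $R$ from above.
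\end{itemize}

Both conditions can be tested by bipartite matching. Put the available blue points (or the entries of $B_1$ and $B_2$) on one side, with the entries of $R$. Put the available red points (or the entries of $R_1$ and $R_2$) on the other side, with the entries of $B$. Add an edge for each permitted pair or assignment. We seek a matching that covers $B$ and $R$ and has as many other edges as possible. This is a maximum-weight matching problem on $O(KQ)$ vertices.

\medskip\noindent\textbf{Algorithm.}
For each state of a leaf $\{j\}$, store a cheapest set among $\emptyset$ and $\{j\}$ that realizes it. For each state of an internal node, store a cheapest union $T_1\cup T_2$ of sets stored for two child states that yield it. If there is no candidate, nothing is stored. Return the largest $z$ in a root state whose stored set costs at most $b$, and call it $Z$. This takes $(qn)^{O(q)}$ operations.

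\medskip\noindent\textbf{Upper bound on $Z$.}
By induction, every stored set realizes its state. Indeed, a pair $y\le y'$ corresponds to an unmatched blue point in $J_1$ with row at most $y$ and an unmatched red point in $J_2$ with row at least $y'$. These points are adjacent, and we add their edge to the matchings of the two children. The remaining points serve $B$ and $R$ by transitivity. Hence $Z\le Z^*$.

\medskip\noindent\textbf{Lower bound on $Z$.}
Let $T^*$ attain $Z^*$. Let $M$ be a matching of at least $\nu(T^*)-4N/q$ routable edges of $G_{T^*}$, and fix a track for each edge. We process the nodes from the leaves upward and delete some edges of $M$ on the way. Let $E^+(J)$ be the set of surviving edges that have only their blue end in $J$, and $E^-(J)$ the set of those that have only their red end in $J$. For $J=[a,a']$, their tracks lie in $Y_{a'}$ and $Y_a$, respectively. For each processed node $J$, we find a state $(B,R,z)$ such that
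\begin{itemize}
\item[(a)] a set of cost at most $c(T^*\cap J)$ is stored for it;
\item[(b)] $B$ serves the tracks of $E^+(J)$ from below, and $R$ serves the tracks of $E^-(J)$ from above;
\item[(c)] $z$ equals $w(T^*\cap J)$ plus the number of surviving edges with both ends in $J$.
\end{itemize}
When processing a node, we delete only edges with exactly one end in it. A node processed after $J$ contains $J$ or is disjoint from it. So later deletions preserve (b) and (c).

Consider a node $J$, and define $z$ by (c). If $J$ is a leaf, use the set $T^*\cap J$ and the surviving edges inside $J$ as the matching. If $J$ is internal, each surviving edge between $J_1$ and $J_2$ lies in $E^+(J_1)\cap E^-(J_2)$. By (b), it is assigned an entry of $B_1$ that is at most its track and an entry of $R_2$ that is at least its track. Pair these two entries. In both cases, the remaining points or entries serve the tracks of $E^+(J)$ from below and the tracks of $E^-(J)$ from above.

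We now round the tracks by the linear grouping of Fernandez de la Vega and Lueker~\cite{FL}. Let $y_1\le\dots\le y_r$ be the tracks of $E^+(J)$. If $r=0$, let $B$ be empty. Otherwise, let $u=\lceil r/K\rceil$, and let $B$ consist of $u$ copies of each of $y_u,y_{2u},\dots,y_{\lfloor r/u\rfloor u}$. This is a profile over $Y_{a'}$. The tracks serve $B$ from below, because $y_{(s-1)u+1},\dots,y_{su}\le y_{su}$ for each $s$. Delete the first $u-1<r/K$ edges. Then $B$ serves the remaining tracks from below, by assigning to $y_k$ a copy of $y_{\lfloor k/u\rfloor u}$. Construct $R$ from $E^-(J)$ in the same way, with the order reversed.

Properties (b) and (c) now hold. By transitivity, $(B,R,z)$ is realized by $T^*\cap J$ if $J$ is a leaf, and is yielded by the two child states otherwise. So (a) holds too.

Each edge has exactly one end in at most $2d$ nodes. The total number of deleted edges is therefore at most $2d|M|/K\le2Z^*/q$. Properties (a) and (c) at the root give
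\[
Z\ge w(T^*)+|M|-2Z^*/q\ge Z^*-(4N+2Z^*)/q,
\]
as claimed.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

(i) Consider a Set Cover instance that asks whether $k\ge2$ sets of a given family cover $\{1,\dots,r\}$. We may assume that the family has at least $k$ sets. The ground set has one element of cost $1$ for each set of the family, and elements $s_1,\dots,s_r$ of cost $1/(k+r+1)$. The budget is $k$. Let $A_i=\{s_1,\dots,s_i\}$. For $T\subseteq V$, let $X=T\setminus A_r$. Let $\chi_i(X)$ be the number of sets in $X$ that contain $i$, and let $\chi_0(X)=|X|$. Define
\[
\phi_i(T)=k\,|A_i\cup(T\cap A_r)|+(k+r-i)|X|+\chi_i(X),\qquad f(T)=\min_{0\le i\le r}\phi_i(T).
\]
Each $\phi_i$ is affine with non-negative coefficients, so $f$ is non-negative and monotone. The coefficient of every element is non-increasing in $i$. For $i\le i'$, this gives $\phi_{i'}(T\cup T')+\phi_i(T\cap T')\le\phi_i(T)+\phi_{i'}(T')$, so $f$ is submodular.

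We have $f(T)=k|T|$ for $T\subseteq A_r$, and every other element has density at most $k+r+1$. So the density greedy algorithm, with ties broken by index, first picks $s_1,\dots,s_r$. Thus $A_0,\dots,A_r$ are base sets. Since $f(A_i)=\phi_i(A_i)$ and $f\le\phi_i$, the gain $f_{A_i}(v)$ is at most the coefficient of $v$ in $\phi_i$. Every consistent $g$ therefore satisfies
\[
g(T)\le f(A_i)+\sum_{v\in T}f_{A_i}(v)\le\phi_i(T)\qquad\text{for all }i.
\]
Hence $g\le f$, and $\Lo=f(OPT)$.

Let $T$ be feasible. If $|X|\le k-1$, then $f(T)\le\phi_r(T)\le kr+(k+1)(k-1)<k(k+r)$. If $|X|=k$, then $T=X$ and $f(T)=k(k+r)+\min_i\chi_i(X)$. So $\Lo\ge k(k+r)+1$ if a cover exists, and $\Lo\le k(k+r)$ otherwise. An approximation with $\epsilon=1/(3k(k+r))$ distinguishes the two cases.

\medskip
(ii) We use the following result of Berman and Karpinski~\cite{BeK}. There is a constant $\gamma>0$ such that, given a graph of maximum degree $3$ and an integer $k$, it is NP-hard to distinguish whether its largest independent set has at least $k$ or at most $(1-\gamma)k$ vertices.

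Let $V$ be the vertex set, where we may assume $1\le k\le n$. Let $f(T)$ be $3|T|$ minus the number of edges inside $T$. This function is non-negative, monotone and submodular. Take unit costs and $b=k$, and let the base sets be $\emptyset$ and all singletons. Then $\mathcal{D}$ contains all sets of size at most two.

In the first case, $\Lo\ge f(OPT)=3k$. In the second case, take any set $T$ of $k$ vertices and a maximal matching inside it. The unmatched vertices are independent, so the matching has at least $\gamma k/2$ edges. A consistent $g$ has value $5$ on each matched pair and $3$ on each single vertex. By subadditivity, $g(T)\le3k-\gamma k/2$. By monotonicity, the same bound holds for smaller sets, so $\Lo\le(1-\gamma/6)\,3k$. This constant gap proves the claim.\qed

\begin{thebibliography}{99}
\bibitem{BXB} K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.
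\bibitem{BQS} E. Balkanski, S. Qian, and Y. Singer. Instance specific approximations for submodular maximization. In \emph{ICML}, 2021.
\bibitem{BeK} P. Berman and M. Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.
\bibitem{BK} U. Bhaskar and G. Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.
\bibitem{CK} P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM}, 42, 1995.
\bibitem{CBHH} M. \v{C}ern\'y, J. Bok, D. Hartman, and M. Hlad\'ik. Positivity and convexity in incomplete cooperative games. arXiv:2010.08578, 2020.
\bibitem{CC} D. Chakrabarty and L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.
\bibitem{Cun} W. H. Cunningham. Decomposition of submodular functions. \emph{Combinatorica}, 3, 1983.
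\bibitem{FNS} M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. \emph{Algorithmica}, 85, 2023.
\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica}, 1, 1981.
\bibitem{IMNP} S. Im, B. Moseley, H. Q. Ngo, and K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.
\bibitem{KSS} A. Kulik, R. Schwartz, and H. Shachnai. A refined analysis of submodular greedy. \emph{Oper. Res. Lett.}, 49, 2021.
\bibitem{Les} J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance. Cost-effective outbreak detection in networks. In \emph{KDD}, 2007.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Math. Program.}, 14, 1978.
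\bibitem{SV} C. Seshadhri and J. Vondr\'ak. Is submodularity testable? \emph{Algorithmica}, 69, 2014.
\bibitem{Svi} M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.}, 32, 2004.
\bibitem{Tang} J. Tang, X. Tang, A. Lim, K. Han, C. Li, and J. Yuan. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 5(1), 2021.
\bibitem{Top} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem{Wol} L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. \emph{Math. Oper. Res.}, 7, 1982.
\bibitem{YZA} G. Yaroslavtsev, S. Zhou, and D. Avdiukhin. ``Bring your own greedy''+max: Near-optimal $1/2$-approximations for submodular knapsack. In \emph{AISTATS}, 2020.
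\bibitem{ZTT} L. Zhang, X. Tang, and J. Tang. Data-dependent evaluations for budgeted submodular maximization. arXiv:2607.05759, 2026.
\end{thebibliography}

\end{document}
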